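\documentclass{amsart}
\usepackage{amsmath, amssymb}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
 \newtheorem{theorem}{Theorem}[section]
 \newtheorem{lemma}{Lemma}[section]
 \newtheorem{conjecture}{Conjecture}[section]

\numberwithin{equation}{section}
\newcommand{\one}{\mathbf{1}}

\title[Samuels and Feige under local dependence]{On the inequalities of Samuels and Feige under local dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $Z = \sum_{i=1}^n \mu_i X_i$ be a convex combination of non-negative random variables of mean $1$.
In place of independence, assume that there is a graph with closed neighbourhoods $N_i$ such that each $X_i$ is independent of the family $(X_j)_{j \notin N_i}$.
We prove analogues of the inequalities of Feige and Samuels, with no assumption on higher moments.
If $\sum_{j \in N_i} P(X_j \ne 0) \le \varepsilon \le \frac1e$ for every $i$, as in the Lov\'asz local lemma, then $P(Z < 1) \ge \frac14 - 3\sqrt{\varepsilon \log(1/\varepsilon)}$.
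Without this condition, and with $B = \sum_i \sum_{j \in N_i} \mu_i \mu_j$, we have $P(Z < 1+\delta) \ge \frac14 - \frac{4B}{\delta^2}$ for $\delta > 0$, and $P(Z < T) \ge e^{-1/T} - \frac{5B}{2T^2}$ for $T \ge 2$.
In the last bound the main term and the order of the error are optimal.
We do not know whether $\frac14$ can be replaced by $\frac1e$.
\end{abstract}

\maketitle

\section{Introduction}

Let $X_1, \dotsc, X_n$ be non-negative random variables of mean $1$, and let $\mu_1, \dotsc, \mu_n$ be positive weights with sum $1$.
We look for lower bounds on $P(Z < T)$, where $Z = \sum_{i=1}^n \mu_i X_i$ and $T = 1 + \delta$ with $\delta > 0$.

For independent variables this problem goes back to Samuels \cite{Samuels} and Feige \cite{Feige}, and it has recently been solved.
Let $M = \max_i \mu_i$.
Feige proved $P(Z < T) \ge \frac{1}{13}$ for $\delta \ge M$, and conjectured the constant $\frac1e$.
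This was confirmed by Fu, Han, Wang, Yan, Zhang and Zhou \cite{Fu}, using a theorem of Vlassis and Thomas \cite{VT}, and by Nie and Wei \cite{NW}.
Ling \cite{Ling} then proved the exact formula conjectured by Samuels.
By an argument of Paulin \cite{Paulin}, that formula gives
\begin{equation} \label{Eq:independent}
P(Z < T) \ge \min\left( \frac{\delta}{\delta+M}, \left(1 - \frac{M}{T}\right)^{1/M} \right) \ge \min\left( \frac{\delta}{\delta+M}, \frac1e \right).
\end{equation}
For fixed $T$, the middle expression tends to $e^{-1/T}$ as $M \to 0$.

Samuels' formula is tied to the product structure.
Paulin's form \eqref{Eq:independent} only records how much of the total weight can move together, and this also makes sense for dependent variables.
So we drop independence.
From now on we fix a graph on $V = \{1, \dotsc, n\}$, write $N_i$ for the set consisting of $i$ and its neighbours, and assume that
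\begin{equation} \label{Eq:dependency}
X_i \text{ is independent of the family } (X_j)_{j \notin N_i} \text{ for every } i \in V.
\end{equation}
This is the notion of dependency graph used in the local lemma of Erd\H{o}s and Lov\'asz \cite{EL}.
Our first theorem says that under a condition of the type used in that lemma, a version of Feige's inequality holds even with $\delta = 0$.

\begin{theorem} \label{Thm:sparse}
Assume \eqref{Eq:dependency}.
If $\sum_{j \in N_i} P(X_j \ne 0) \le \varepsilon \le \frac1e$ for every $i \in V$, then
\[
P(Z < 1) \ge \frac14 - 3\sqrt{\varepsilon \log \frac{1}{\varepsilon}}.
\]
\end{theorem}

For example, take any finite non-empty family of events with probabilities in $(0,p]$ and a dependency graph of maximum degree $d$, where $p(d+1) \le 10^{-5}$.
Give the events arbitrary positive weights.
Then with probability more than $\frac15$, the total weight of the events that occur is strictly less than its expectation.
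The local lemma shows that this probability is positive, but its bound decays exponentially with the expected number of events that occur.

Some condition on $\varepsilon$ is needed.
If $X_1/n, \dotsc, X_n/n$ are the indicators of a partition of the probability space and the graph is complete, then the sums in Theorem \ref{Thm:sparse} equal $1$, and $Z$ is constant.

For variables that need not vanish often, the role of $M$ is played by
\[
B = \sum_{i \in V} \sum_{j \in N_i} \mu_i \mu_j.
\]
This is the average weight of a neighbourhood, so $B \le \max_i \sum_{j \in N_i} \mu_j$.

\begin{theorem} \label{Thm:general}
Assume \eqref{Eq:dependency}.
For every $\delta > 0$ we have
\[
P(Z < T) \ge \frac14 - \frac{4B}{\delta^2}.
\]
If $\delta \ge 2B^{1/3}$, then also $P(Z < T) \ge \left(1 - \frac{1}{2T}\right)^2 - 3B^{1/3}$.
\end{theorem}

In terms of $B$, the scale $\sqrt{B}$ for $\delta$ cannot be improved.
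Indeed, let $X_1$ take the values $0$ and $1 + \delta/\mu_1$, and let the other variables be constant, with very small weights.
Then $P(Z < T) = \frac{\delta}{\delta + \mu_1}$, and for the graph with no edges $B$ is as close to $\mu_1^2$ as we like.

From twice the mean onwards we recover the limit $e^{-1/T}$ of the independent case.

\begin{theorem} \label{Thm:sharp}
Assume \eqref{Eq:dependency}.
If $T \ge 2$, then
\[
P(Z < T) \ge e^{-1/T} - \frac{5B}{2T^2}.
\]
\end{theorem}

This is optimal apart from the factor $\frac52$.
Take independent variables with values in $\{0, nT\}$ and equal weights.
Then $B = \frac1n$, and for $T \ge 2$ we have
\[
P(Z < T) = \left(1 - \frac{1}{nT}\right)^n \le \exp\left(-\frac1T - \frac{B}{2T^2}\right) \le e^{-1/T} - \frac{B}{4T^2}.
\]
The same example, with $T$ equal or close to $1$, shows that $\frac14$ cannot be replaced by a constant larger than $\frac1e$ in Theorems \ref{Thm:sparse} and \ref{Thm:general}.
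For independent variables with equal weights, essentially the range of Theorem \ref{Thm:sharp} was treated by Strack and Westermann \cite{SW}, by a different method.

The number $B$ is usually easy to estimate.
For a $U$-statistic of order $k$ in $r$ independent identically distributed observations, with any non-negative kernel of mean $1$, we have $B \le k^2/r$.
For the normalized number of copies of a graph with $k$ edges in the random graph $G(r,p)$ we have $B \le k^2/\binom{r}{2}$, whatever $p$ is.
In both cases $k$ may grow with $r$.

For sums of indicators, $B$ is a normalized form of the quantity $b_1$ of Arratia, Goldstein and Gordon \cite{AGG}.
Their Poisson approximation also needs a quantity $b_2$, which measures how often neighbouring events occur together.
We assume nothing of this kind, and $Z$ need not be close to a Poisson or a normal law.
We are not aware of earlier inequalities of Feige's type under \eqref{Eq:dependency}.

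Our results leave a gap.
For independent variables they do not improve on the known bounds, and for $1 < T < 2$ we have not determined the optimal main term.
We expect the following.

\begin{conjecture}
Assume \eqref{Eq:dependency}.
For every fixed $T > 1$ we have $P(Z < T) \ge e^{-1/T} - o(1)$ as $B \to 0$.
\end{conjecture}

As in the Stein--Chen method \cite{Chen}, we use \eqref{Eq:dependency} by multiplying $X_i$ with a test function of the variables outside $N_i$.
Our test functions depend on more than the sum of these variables.
They are built from the independence polynomial of the graph, with the observed values $\mu_j X_j$ as vertex weights.
The connection between this polynomial and the local lemma is due to Shearer \cite{Shearer}, and was developed by Scott and Sokal \cite{SS}.

\section{Proofs of the theorems}

Call $J \subseteq V$ \emph{stable} if it contains no edge of the graph.
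Let $y \in [0,\infty)^V$.
For $W \subseteq V$ and $i \in W$ put $y(W) = \sum_{j \in W} y_j$ and $W_i = W \setminus N_i$, and let
\[
I_W(z) = \sum_{J \subseteq W \text{ stable}} \ \prod_{j \in J} (z y_j),
\]
where the empty set contributes $1$.
Directly from the definition,
\begin{equation} \label{Eq:recursions}
I_W'(z) = \sum_{i \in W} y_i I_{W_i}(z), \qquad I_W(z) = I_{W \setminus \{i\}}(z) + z y_i I_{W_i}(z),
\end{equation}
and for $z \ge 0$ and $U \subseteq W$,
\begin{equation} \label{Eq:monotone}
1 \le I_U(z) \le I_W(z) \le \prod_{j \in W} (1 + z y_j) \le e^{y(W) z}.
\end{equation}

We need two functions.
Given $0 < m \le t$ and $\zeta \in (0, \infty]$, put $c = \left(1 - \frac{m}{2t}\right)^2$ and
\[
\Phi(W) = \begin{cases}
(1-c) \int_0^\zeta e^{-mz} I_W(z) \, dz & \textrm{ if } y(W) < t, \\[4pt]
c \int_0^\zeta e^{(m - 2y(W))z} I_W(z) \, dz & \textrm{ if } y(W) \ge t.
\end{cases}
\]
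Next, let $s_W$ be the smallest positive root of $s \mapsto I_W(-s)$, or $\infty$ if there is none.
For $s \ge 0$ put
\[
Q_W(s) = \begin{cases}
I_W(-s) & \textrm{ if } s \le s_W, \\
0 & \textrm{ if } s > s_W.
\end{cases}
\]
The properties of $\Phi$ and $Q$ that we use involve no randomness, and we prove them in Section \ref{Sec:lemmas}.

Write $Y_i = \mu_i X_i$, so that $Z = Y(V)$.
By \eqref{Eq:dependency}, the variables indexed by a stable set are mutually independent, and
\begin{equation} \label{Eq:local}
E(Y_i F) = \mu_i \, EF \quad \text{if } F \ge 0 \text{ is a measurable function of } (X_j)_{j \notin N_i}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{Thm:sparse}]
Let $\lambda = \sqrt{\varepsilon \log(1/\varepsilon)}$.
We may assume that $\lambda < \frac{1}{12}$.
Choose $\zeta$ such that
\begin{equation} \label{Eq:zeta}
\sum_{i \in V} E\bigl( \zeta Y_i - \log(1 + \zeta Y_i) \bigr) = \log \frac{1}{\varepsilon}.
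\end{equation}
This is possible, because the left hand side increases continuously from $0$ to $\infty$.
It is at most $\zeta$, so $\zeta \ge 1$.
Put
\[
x_i = \zeta Y_i, \qquad d_i = Y(N_i), \qquad \omega_i = \min(1, \zeta d_i), \qquad \beta = \zeta \sum_{i \in V} \mu_i \, E\omega_i.
\]

We use $\Phi$ with $y = Y$, this $\zeta$, and $t = m \in [1 - 2\lambda/\zeta, 1]$.
Then $c = \frac14$.
Let
\[
f_W(z) = e^{-|Y(W) - m| z - Y(W) z} I_W(z).
\]
Then $4\Phi(W)$ equals $3\int_0^\zeta f_W$ if $Y(W) < m$, and $\int_0^\zeta f_W$ otherwise.
By \eqref{Eq:monotone} we have $0 < f_W \le 1$ and $f_V(z) \ge e^{-2 d_i z} f_{V_i}(z)$.
So $f_{V_i}(z) - f_V(z) \le \min(1, 2 d_i z)$, and the integral of this difference over $[0,\zeta]$ is at most $\zeta \omega_i$.
Hence
\[
4\Phi(V) \le 3\zeta, \qquad 4\Phi(V_i) - 4\Phi(V) \le 3 \zeta \omega_i + 2\zeta \, \one\{Z - d_i < m \le Z\}.
\]
Let $R_m = f_V(\zeta) \one\{Z \ge m\}$.
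Apply Lemma \ref{Lemma:Phi} to $W = V$ and take expectations, using \eqref{Eq:local}.
Since $m \le 1$, we get
\[
4 P(Z < 1) \ge 1 - ER_m - \sum_{i \in V} \mu_i \, E\bigl(4\Phi(V_i) - 4\Phi(V)\bigr) - 3\zeta(1-m).
\]
Now average over $m \in [1 - 2\lambda/\zeta, 1]$.
The average of $\one\{Z - d_i < m \le Z\}$ is at most $\min(1, \frac{\zeta d_i}{2\lambda}) \le \frac{\omega_i}{2\lambda}$.
Therefore
\begin{equation} \label{Eq:master}
4 P(Z < 1) \ge 1 - \sup_m ER_m - \left(3 + \frac{1}{\lambda}\right)\beta - 3\lambda.
\end{equation}

We first estimate $R_m$.
For $v \in [0,\infty)^V$ let
\[
D(v) = e^{-v(V)} \sum_{J \text{ stable}} \ \prod_{j \in J} v_j,
\]
so that $R_m \le D(x) \one\{Z \ge m\}$.
By \eqref{Eq:recursions} and \eqref{Eq:monotone}, applied with weights $v$, we have $\partial D/\partial v_i = e^{-v(V)} (I_{V_i}(1) - I_V(1)) \le 0$.
Put $\tilde{x}_i = \log(1 + x_i) \le x_i$.
Then $D(x) \le D(\tilde{x})$, and \eqref{Eq:monotone} also gives $D(x) \le e^{\tilde{x}(V) - x(V)}$.
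The product of these two bounds is
\[
D(x)^2 \le e^{-\zeta Z} \sum_{J \text{ stable}} \ \prod_{j \in J} \tilde{x}_j.
\]
The factors in each product are independent, and $\sum_j E\tilde{x}_j = \zeta - \log\frac{1}{\varepsilon}$ by \eqref{Eq:zeta}.
So
\[
ER_m^2 \le e^{-\zeta m} \exp\Bigl( \sum_{j \in V} E\tilde{x}_j \Bigr) = e^{\zeta(1-m)} \varepsilon \le e^{2\lambda} \lambda^2,
\]
and $ER_m \le 2\lambda$.

We now estimate $\beta$.
Let $g(a) = a \min(1,a)$.
For $a, b \ge 0$ we have
\[
a \min(1,b) + b \min(1,a) \le g(a) \one\{b \ne 0\} + g(b) \one\{a \ne 0\}.
\]
Indeed, the left hand side vanishes if $ab = 0$, and otherwise the inequality says that $(a-b)(\min(1,a) - \min(1,b)) \ge 0$.
Integrate it against the product of the laws of $x_i$ and $x_j$, and sum over all ordered pairs $(i,j)$ with $j \in N_i$.
Since $\omega_i \le \sum_{j \in N_i} \min(1,x_j)$, and since adjacency is symmetric,
\[
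\beta \le \sum_{i \in V} \sum_{j \in N_i} Ex_i \, E\min(1,x_j) \le \sum_{i \in V} Eg(x_i) \sum_{j \in N_i} P(X_j \ne 0) \le \varepsilon \sum_{i \in V} Eg(x_i).
\]
We have $a - \log(1+a) \ge \frac{a^2}{2(1+a)} \ge \frac{g(a)}{4}$, so \eqref{Eq:zeta} gives $\beta \le 4\lambda^2$.
Thus \eqref{Eq:master} yields
\[
4P(Z < 1) \ge 1 - 2\lambda - 12\lambda^2 - 4\lambda - 3\lambda \ge 1 - 10\lambda. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:general}]
Let $1 < m \le t < T$ and $\kappa = \frac{1}{(m-1)(T-t)}$.
We show that
\begin{equation} \label{Eq:general}
P(Z < T) \ge \left(1 - \frac{m}{2t}\right)^2 - \kappa B.
\end{equation}
Use $\Phi$ with $y = Y$ and $\zeta = \infty$, and put $\varphi(W) = E\Phi(W) \ge 0$.
This is finite, because $\Phi(W) \le \int_0^\infty e^{-mz} I_W(z)\,dz$ and the coefficients of $I_W$ are integrable.
Lemma \ref{Lemma:Phi} and \eqref{Eq:local} give, for every $W \subseteq V$,
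\begin{equation} \label{Eq:subsets}
\begin{aligned}
m \varphi(W) - \sum_{i \in W} \mu_i \varphi(W_i) &\le P(Y(W) < t) - c \\
&\le P(Z < T) + \frac{\mu(V \setminus W)}{T-t} - c,
\end{aligned}
\end{equation}
where the second step is Markov's inequality for $Y(V \setminus W)$.

Choose $W$ to maximize $\varphi(W) - \kappa \mu(V \setminus W)$.
Comparing $W$ with $V$ and with $W_i$, we find $\varphi(W) \ge \kappa \mu(V \setminus W)$ and $\varphi(W_i) \le \varphi(W) + \kappa \mu(N_i)$.
So
\[
m \varphi(W) - \sum_{i \in W} \mu_i \varphi(W_i) \ge (m-1)\varphi(W) - \kappa B \ge \frac{\mu(V \setminus W)}{T-t} - \kappa B.
\]
Together with \eqref{Eq:subsets} this proves \eqref{Eq:general}.

The choice $m = t = 1 + \frac{\delta}{2}$ gives the first bound of the theorem.
For the second, let $\eta = B^{1/3}$, $m = 1 + \eta$ and $t = T - \eta$.
Then $\kappa B = \eta$ and $\frac{m}{t} - \frac1T = \frac{\eta(T+1)}{tT} \le 2\eta$.
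The bound follows, since $a \mapsto (1 - \frac{a}{2})^2$ is $1$-Lipschitz on $[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:sharp}]
Use $Q$ with $y = Y/T$.
Put $m = \frac1T \le \frac12$ and $b = B/T^2$, so that $\sum_i Ey_i = m$ and $\sum_i Ey_i \, Ey(N_i) = b$.
By Lemma \ref{Lemma:Shearer}(b) we have $|Q_{V_i}(s) - Q_V(s)| \le s\, y(N_i)$.
So if $h \colon [0,1] \to [0,\infty)$ is $1$-Lipschitz, then \eqref{Eq:local} gives
\begin{equation} \label{Eq:Lipschitz}
E\Bigl( \sum_{i \in V} y_i \, h(Q_{V_i}(s)) - m \, h(Q_V(s)) \Bigr) \le sb.
\end{equation}

Let $q = Q_V(1)$ and $q_i = Q_{V_i}(1)$.
By Lemma \ref{Lemma:Shearer}(a), the continuous piecewise polynomial function $Q_V$ satisfies $-Q_V' \le \sum_i y_i Q_{V_i}$ away from $s_V$.
Hence
\[
1 - e^m q \le \int_0^1 e^{ms} \Bigl( \sum_{i \in V} y_i Q_{V_i}(s) - m Q_V(s) \Bigr) ds.
\]
Taking expectations, and using \eqref{Eq:Lipschitz} with $h(a) = a$, we obtain $Eq \ge e^{-m} - \frac{b}{2}$.

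Now let $h(a) = \min(a, 1-a)$.
We claim that
\[
2 \Bigl( \sum_{i \in V} y_i h(q_i) - m h(q) \Bigr) \ge q - \one\{Z < T\}.
\]
If $Z < T$, this holds because $2m h(q) \le 1 - q$.
If $Z \ge T$, then $y(V) \ge 1$, so the sum is at least $q$ by Lemma \ref{Lemma:Q}, while $2m h(q) \le q$.
Taking expectations, and using \eqref{Eq:Lipschitz} with $s = 1$, we conclude that $P(Z < T) \ge Eq - 2b \ge e^{-m} - \frac{5b}{2}$.
\end{proof}

\section{Lemmas on the functions $\Phi$ and $Q$} \label{Sec:lemmas}

In this section the graph and the weights $y \in [0,\infty)^V$ are arbitrary.
We begin with a counting inequality, which is the main step towards Lemma \ref{Lemma:Phi}.

\begin{lemma} \label{Lemma:counting}
Let $W$ be the disjoint union of $A$ and $L$, and let $d_i = y(N_i \cap W)$.
Then for every $z \ge 0$,
\[
\sum_{i \in A} y_i e^{d_i z} I_{W_i}(z) + \sum_{j \in L} y_j (1 + d_j z) I_{W_j}(z) \ge y(W) I_W(z).
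\]
\end{lemma}
\begin{proof}
We omit the argument $z$, and call $\prod_{j \in J} (z y_j)$ the weight of a set $J$.
For $j \in L$ put $a_j = y(N_j \cap A)$, $l_j = y(N_j \cap L)$ and $K_j = I_{W \setminus (N_j \cap L)}$.

The difference $I_W - K_j$ is the total weight of the stable subsets of $W$ that meet $N_j \cap L$, so it is at most $z \sum_{i \in N_j \cap L} y_i I_{W_i}$.
Multiplying by $y_j$ and summing, we get
\begin{equation} \label{Eq:count1}
\sum_{j \in L} y_j (I_W - K_j) \le z \sum_{j \in L} y_j l_j I_{W_j}.
\end{equation}

Let $\mathcal{J}_j$ be the family of stable subsets of $W$ that avoid $N_j \cap L$ and meet $N_j \cap A$.
Its total weight is $K_j - I_{W_j}$.
Removing an element of $N_j \cap A$ from a member of $\mathcal{J}_j$ leaves a set counted by $K_j$, so
\begin{equation} \label{Eq:count2}
K_j - I_{W_j} \le z a_j K_j.
\end{equation}

Now let $i \in A$.
The subsets $J'$ of $W$ for which $J' \setminus N_i$ is stable have total weight $I_{W_i} \prod_{k \in N_i \cap W} (1 + z y_k) \le e^{d_i z} I_{W_i}$.
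They include all stable subsets of $W$.
They also include the sets $J \cup \{j\}$ with $j \in N_i \cap L$ and $J \in \mathcal{J}_j$.
Such a set is not stable, and all its edges join $j$ to a vertex of $A$, so it determines $j$ and $J$.
Hence
\[
e^{d_i z} I_{W_i} \ge I_W + z \sum_{j \in N_i \cap L} y_j (K_j - I_{W_j}).
\]
Multiply this by $y_i$ and sum over $i \in A$.
Since $d_j = a_j + l_j$, the left hand side of the lemma exceeds the right hand side by at least
\begin{multline*}
\sum_{j \in L} y_j \bigl( z a_j (K_j - I_{W_j}) + (1 + z a_j + z l_j) I_{W_j} - I_W \bigr) \\
= \sum_{j \in L} y_j \bigl( z a_j K_j + I_{W_j} - K_j \bigr) + \sum_{j \in L} y_j \bigl( z l_j I_{W_j} + K_j - I_W \bigr).
\end{multline*}
These two sums are non-negative by \eqref{Eq:count2} and \eqref{Eq:count1}.
\end{proof}

The next lemma is the property of $\Phi$ behind Theorems \ref{Thm:sparse} and \ref{Thm:general}.

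\begin{lemma} \label{Lemma:Phi}
Suppose that $t = m$ or $\zeta = \infty$.
Then for every $W \subseteq V$,
\[
\sum_{i \in W} y_i \Phi(W_i) - m \Phi(W) \ge c - \one\{y(W) < t\} - cR,
\]
where $R = e^{(m - 2y(W))\zeta} I_W(\zeta)$ if $y(W) \ge t$ and $\zeta < \infty$, and $R = 0$ otherwise.
\end{lemma}
\begin{proof}
If $y(W) < t$, then $y(W_i) < t$ for every $i$.
By \eqref{Eq:recursions}, the left hand side is then $(1-c) \int_0^\zeta (e^{-mz} I_W(z))' \, dz \ge c - 1$.

So suppose that $S = y(W) \ge t$.
Put $r = 2S - m \ge S$ and $d_i = y(N_i \cap W)$, so that $y(W_i) = S - d_i$.
Integrating the derivative of $e^{-rz} I_W(z)$ over $[0,\zeta]$, we find
\[
1 - R + \frac{m \Phi(W)}{c} = \int_0^\zeta e^{-rz} \Bigl( 2S I_W - \sum_{i \in W} y_i I_{W_i} \Bigr) dz.
\]
We have to show that this is at most $\sum_i y_i \Phi(W_i)/c$.
Let $A = \{i \in W : y(W_i) \ge t\}$ and $L = W \setminus A$.
For $i \in A$ we have
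\[
\frac{\Phi(W_i)}{c} = \int_0^\zeta e^{-rz} e^{2 d_i z} I_{W_i} \, dz \ge \int_0^\zeta e^{-rz} (2 e^{d_i z} - 1) I_{W_i} \, dz.
\]
Since $1 + 2d_j z = 2(1 + d_j z) - 1$, Lemma \ref{Lemma:counting} finishes the proof once we know that for $j \in L$,
\begin{equation} \label{Eq:exit}
\frac{1-c}{c} \int_0^\zeta e^{-mz} I_{W_j} \, dz \ge \int_0^\zeta e^{-rz} (1 + 2 d_j z) I_{W_j} \, dz.
\end{equation}
Write $I = I_{W_j}$.
By \eqref{Eq:recursions} and \eqref{Eq:monotone}, we have $I' \le (S - d_j) I$ on $[0,\infty)$.

First let $t = m$, so that $\frac{1-c}{c} = 3$.
The function $u(z) = e^{-rz} I(z)$ satisfies $u' \le -d_j u$.
Integration by parts gives $\int_0^\zeta d_j z u \le -\int_0^\zeta z u' \le \int_0^\zeta u$.
So the right hand side of \eqref{Eq:exit} is at most $3 \int_0^\zeta u$, which is enough since $r \ge m$.

Now let $\zeta = \infty$.
Put $\theta = \frac{m}{r}$ and $\theta_0 = \frac{m}{2t-m}$.
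Then $\theta \le \theta_0 \le 1$ and $\frac{1-c}{c} = \theta_0 (2 + \theta_0)$.
The right hand side of \eqref{Eq:exit} is at most
\[
\int_0^\infty e^{-rz} \bigl( (1 + 2Sz) I - 2z I' \bigr) dz.
\]
The coefficients of $I$ are non-negative, so we can compare this with the left hand side one monomial at a time.
As $2S = r + m$, the monomial $z^k$ contributes
\[
\frac{k!}{r^{k+1}} \bigl( 2 + \theta - k(1 - \theta) \bigr) \le \frac{k!}{m^{k+1}} \, \theta^{k+1} (2 + \theta) \le \frac{1-c}{c} \int_0^\infty e^{-mz} z^k \, dz.
\]
This proves \eqref{Eq:exit}.
\end{proof}

We turn to $Q$.
The following facts belong to the theory in \cite{Shearer} and \cite{SS}, and we include a proof for completeness.

\begin{lemma} \label{Lemma:Shearer}
Let $U \subseteq W \subseteq V$.
\begin{enumerate}
\item[(a)] We have $s_U \ge s_W$.
The function $Q_W$ is continuous and non-increasing, with values in $[0,1]$.
For $0 \le s < s_W$ and $j \in W$,
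\[
-Q_W'(s) = \sum_{i \in W} y_i Q_{W_i}(s), \qquad Q_{W \setminus \{j\}}(s) - Q_W(s) = s y_j Q_{W_j}(s).
\]
\item[(b)] For every $s \ge 0$ we have $0 \le Q_U(s) - Q_W(s) \le s \, y(W \setminus U)$.
\item[(c)] If $Q_W(1) > 0$, then $Q_W(1) \le e^{-y(W)}$, and $Q_W(s) \ge Q_W(1)^s$ for $s \in [0,1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove $s_U \ge s_W$ by induction on $|W|$.
Let $W \ne \emptyset$, and choose $j \in W$ for which $\sigma = s_{W \setminus \{j\}}$ is smallest.
By induction, $s_U \ge \sigma$ for every proper subset $U$ of $W$.
If $\sigma = \infty$, we are done.
Otherwise \eqref{Eq:recursions} gives $I_W(-\sigma) = -\sigma y_j I_{W_j}(-\sigma) \le 0$, so $s_W \le \sigma$.
The rest of (a) now follows from \eqref{Eq:recursions}.

In (b) we may assume that $U = W \setminus \{j\}$.
For $s \le s_W$ the claim follows from (a) and continuity.
For $s > s_W$ we have $Q_W(s) = 0$ and $0 \le Q_U(s) \le Q_U(s_W) \le s_W y_j$.

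For (c) we first note that $Q_U/Q_W$ is non-decreasing on $[0, s_W)$.
This follows by induction on $|W|$, because for $j \in W \setminus U$,
\[
\frac{Q_U}{Q_W} = \frac{Q_U}{Q_{W \setminus \{j\}}} \left( 1 - s y_j \frac{Q_{W_j}}{Q_{W \setminus \{j\}}} \right)^{-1}.
\]
So $-(\log Q_W)' = \sum_i y_i Q_{W_i}/Q_W$ is non-decreasing.
Thus $\log Q_W$ is concave on $[0,1]$, with value $0$ and derivative $-y(W)$ at $0$.
Both inequalities in (c) follow.
\end{proof}

The last lemma completes the proof of Theorem \ref{Thm:sharp}.

\begin{lemma} \label{Lemma:Q}
Let $q = Q_V(1)$ and $q_i = Q_{V_i}(1)$.
If $y(V) \ge 1$, then
\[
\sum_{i \in V} y_i \min(q_i, 1 - q_i) \ge q.
\]
\end{lemma}
\begin{proof}
We may assume that $q > 0$, so that $s_V > 1$.
Let $A = \{i : q_i \le \frac12\}$, $L = V \setminus A$ and $a = y(A)$.
Since $q_i \ge q$ for every $i$, the claim is clear if $a \ge 1$.
So let $a < 1$.
For $j \in L$ put $x_j = a + \log q_j$, so that $-\log 2 < x_j \le a$, and let $x_j^+ = \max(x_j, 0)$.

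Let $i \in A$, and delete the vertices of $N_i$ from $V$ one by one.
By Lemma \ref{Lemma:Shearer}(a) and (b), deleting $j$ from the current set $W$ increases $Q_W(1)$ by $y_j Q_{W_j}(1) \ge y_j q_j$.
Hence $q_i \ge q + \sum_{j \in N_i \cap L} y_j q_j$.
Moreover, for $j \in L$ we have $y(N_j \cap A) \ge a - y(V_j) \ge x_j$ by Lemma \ref{Lemma:Shearer}(c).
Therefore
\[
\sum_{i \in A} y_i q_i \ge aq + \sum_{j \in L} y_j q_j x_j^+.
\]
So it suffices to prove that $\sum_{j \in L} y_j (1 - q_j + q_j x_j^+) \ge (1-a) q$.
After multiplication by $e^a$, this reads
\begin{equation} \label{Eq:goal}
\sum_{j \in L} y_j \bigl( e^a - e^{x_j} + e^{x_j} x_j^+ \bigr) \ge (1-a) e^a q.
\end{equation}

For $s \in [0,1]$, Lemma \ref{Lemma:Shearer} gives $Q_{V_i}(s) \ge Q_V(s)$ for $i \in A$, and $Q_{V_j}(s) \ge q_j^s$ for $j \in L$.
So
\[
-\bigl( e^{as} Q_V(s) \bigr)' \ge \sum_{j \in L} y_j e^{x_j s} \ge \sum_{j \in L} y_j (1 + x_j s).
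\]
Integrating, we get $e^a q \le 1 - \sum_{j \in L} y_j (1 + \frac{x_j}{2})$.
Since $1 - a \le y(L)$, it follows that
\[
(1-a) e^a q \le \sum_{j \in L} y_j \left( a - \frac{(1-a) x_j}{2} \right).
\]
We compare this sum with the left hand side of \eqref{Eq:goal} term by term.
If $0 \le x_j \le a$, then $e^a - e^{x_j} + e^{x_j} x_j \ge (a - x_j) + x_j = a$.
If $-\log 2 < x_j < 0$, then $e^a - e^{x_j} \ge a + 1 - e^{x_j} \ge a - \frac{x_j}{2}$.
In both cases the value is at least $a - \frac{(1-a)x_j}{2}$, which proves \eqref{Eq:goal}.
\end{proof}

\end{document}
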